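# Mining Closed Patterns up to Isomorphism with Randomized Polynomial Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed item-sets can be listed with polynomial delay. The known generalization to relational patterns computes a normal form at every step, which is at least as hard as graph isomorphism. This paper shows that no isomorphism test is needed. For any closure operator on a finite set and any permutation group preserving it, we list one frequent closed set from each orbit with polynomial delay, counting a closure or frequency evaluation as one step. The algorithm is randomized and stores its output. It never errs, and its delay bound fails only with exponentially small probability. We also give a local-consistency relaxation of the network mining semantics whose closures, for bounded arity, take polynomial time. Together these yield a randomized polynomial-delay miner, with no oracle, for arbitrary networks and patterns of arbitrary shape. Within the given bound on the number of variables, its output includes every frequent closed pattern of the exact θ-subsumption semantics.

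## 1 Introduction

A pattern is closed if the data imply nothing that could be added to it. Closed patterns summarize all frequent patterns, and listing them is a basic task of data mining. Its difficulty depends on when two patterns count as the same, as two examples show.

- In market-basket data a pattern is a set of items. Two patterns are the same only if they are equal.
- In a citation network a pattern is a conjunction such as $[cites(x,y), cites(y,z)]$. Renaming variables does not change it, so a pattern with $n$ variables has up to $n!$ spellings. Only one should be reported.

For item-sets, the LCM algorithm (Uno et al., 2004) has *polynomial delay*: the time before the first output, between outputs, and after the last one is polynomial in the input size. It has three ingredients:

(1) Every set has a unique closure.

(2) Every closed set is reached by repeatedly adding an item and closing.

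(3) A cheap test accepts just one of the ways of reaching a closed set.

Garriga, Khardon and De Raedt (2013) extended these ingredients to relational patterns in a single interpretation (SI), that is, in one network. Their algorithm makes one recursive call per closed pattern, but a call is expensive for two reasons. First, ingredient (3) uses a normal form, and computing it solves graph isomorphism (their Remark 12). Second, a closure depends on exponentially many substitutions. They show that projecting substitutions to single variables destroys the closure properties, and they ask for a semantics that is both tractable and coherent.

The first obstacle is common to isomorph-free generation in general. The standard methods rely on canonical forms (Read, 1978; McKay, 1998). The best general bound we know for closed sets is quasipolynomial delay, obtained from the canonical forms of Babai (2019). Polynomial delay is known for particular families, such as all graphs (Goldberg, 1993) and tree patterns in networks (Dries & Nijssen, 2012). The closest result is that of Ramon and Nijssen (2009). They list any monotone class of graphs with polynomial delay, using a stored table in place of an isomorphism test. Their method inspects the parents of a graph, which arise by deleting a small part and are therefore few. A closed pattern can have exponentially many non-isomorphic parents (Example 2).

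This paper removes the isomorphism obstacle for every closure operator and every permutation group (Theorem 13). We take each newly generated set, relabel it at random, and follow its construction through the table of smaller sets. This leads to some generated copy of the same set, together with an isomorphism. The copy reached has the same distribution whichever copy we start from, so a few rounds connect all the copies. A set with many copies needs many such experiments, but each copy was generated from an earlier output, which pays for them.

The result is not limited to data mining. It lists, for example, unlabeled partial orders, and the faces of a polytope up to symmetry (Corollary 14). To meet the second obstacle we give a semantics based on local consistency, and obtain a miner that needs no oracle (Theorem 18). Unlike LCM, our algorithms use randomness and store their output.

Several ingredients are borrowed. Following an object through a table of stored isomorphisms goes back to the ladder method of Schmalz (1990). Collisions between random paths are used for isomorphism testing by Anders and Schweitzer (2021). Mass formulas are a standard check in classification (Kaski & Östergård, 2006). The new point is that random tracing finds all duplicates at polynomial cost per output, with no assumption on the number or arrangement of parents.

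Section 2 gives the definitions. Section 3 develops the basic algorithm, and Section 4 removes its error probability. Section 5 treats the local semantics, and Section 6 discusses what remains open.

## 2 Problem Definition and Basic Insights

We use a random access machine that can draw uniform random integers. Logarithms are to base 2, and $X+e$ denotes $X\cup\{e\}$. For a permutation group given by generators, the following take polynomial time (Seress, 2003): computing its order, its orbits on points with transporting elements, and its point stabilizers; reducing the generating set to polynomial size; and drawing a uniform element.

### 2.1 Patterns and Closures

A database $\mathcal D$ is a finite set of ground atoms whose predicates have arity between 1 and $r$. Fix variables $x_1,\dots,x_n$, with $n$ given in unary, and any set of constants of $\mathcal D$ that patterns may mention. Let $E$ be the set of atoms over these terms. For fixed $r$ it has polynomial size. A *pattern* is a subset of $E$.

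Under θ-subsumption, $\mathrm{covers}(C)$ is the set of substitutions $\theta$ for the variables of $C$ with $C\theta\subseteq\mathcal D$. Under object identity (OI), $\theta$ must also be injective and avoid the constants of $C$. The *range-restricted closure* $\mathrm{cl}_{RR}(C)$ consists of the atoms over the terms of $C$ that hold under every $\theta\in\mathrm{covers}(C)$. Following Bringmann and Nijssen (2008), $C$ is *frequent* if $\mathrm{covers}(C)$ is nonempty and every variable takes at least a threshold number of values in it.

The enumeration uses only the following properties.

**Definition 1 (Symmetric closure system)** A symmetric closure system consists of a set $E$ of size $m$, a permutation group $G$ on $E$ given by generators, an operator $\mathrm{cl}$ on subsets of $E$, and a predicate *frequent*, such that:

- $\mathrm{cl}$ is extensive, monotone and idempotent, and $\mathrm{cl}(gX)=g\,\mathrm{cl}(X)$ for all $g\in G$;
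- if a closed set is frequent, then so are its closed subsets and its images under $G$.

The problem is to output one member of each orbit of frequent closed sets. We assume that $R=\mathrm{cl}(\emptyset)$ is frequent, since otherwise there is nothing to output.

Patterns form such a system under either notion of subsumption, with $G$ the group of renamings of $x_1,\dots,x_n$. Indeed, if $C\subseteq C'$, then every substitution covering $C'$ restricts to one covering $C$. Also, $C$ and its closure have the same terms and the same covers.

**Example 2** Let $\mathcal D=[le(0,0),le(0,1),le(1,1)]$, with θ-subsumption and constant-free patterns. The closed patterns are the preorders. Let $Y$ contain all atoms on $n$ variables. Take any partial order $X$ on these variables with least element $x$ and greatest element $y$. Then $\mathrm{cl}_{RR}(X+le(y,x))=Y$. Thus $Y$ has $2^{\Omega(n^2)}$ non-isomorphic parents.

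### 2.2 Refinement Systems

The basic algorithm works in a wider setting, which also covers connected patterns.

**Definition 3 (Refinement system)** A refinement system is a finite set $\mathcal F$ acted on by a finite group $G$. It has a root $R$ fixed by $G$, a rank function $\mathcal F\to\{0,\dots,m\}$ that is constant on orbits, and two deterministic procedures:

- $\rho(X)$ returns at most $m$ objects, all of higher rank than $X$, and $\rho(gX)=g\rho(X)$;
- $\mathrm{path}(Y)$ returns a sequence $R=X_0,\dots,X_\ell=Y$ with $X_i\in\rho(X_{i-1})$.

The *primitive operations* are $\rho$, path, rank, equality of objects, the action of $G$, and multiplication, inversion and uniform sampling in $G$. The procedure path need not respect $G$ in any way. It also supplies only one parent of $Y$, and we never ask for the others.

Call a pattern *connected* if any two of its atoms are joined by a sequence of its atoms in which neighbors share a term. The empty pattern is connected.

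**Lemma 4** *The frequent closed sets of a symmetric closure system form a refinement system. So do the connected frequent closed patterns, provided that closure adds no new terms. In both cases a primitive operation takes polynomial time and polynomially many closure and frequency evaluations.*

*Proof.* Let the rank of $X$ be $|X|$. Let $\rho(X)$ consist of the frequent sets $\mathrm{cl}(X+e)$ with $e\notin X$. To compute $\mathrm{path}(Y)$, start at $R$ and repeatedly add the first missing element of $Y$ and close. Every set on the way is a closed subset of $Y$, and hence is frequent.

For connected patterns we have $R=\emptyset$. When $X\ne\emptyset$, allow only atoms $e$ that share a term with $X$. The pattern $\mathrm{cl}(X+e)$ is then connected, because closure adds no terms. If $X\subsetneq Y$ and $Y$ is connected, then $Y\setminus X$ contains an allowed atom. So path can be computed as before. ■

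## 3 Removing Duplicates: Random Tracing

The algorithm proceeds by rank and stores a list of *representatives*. Storing $X$ creates a *candidate* $c=(X,Y)$ for every $Y\in\rho(X)$. We write $\mathrm{obj}(c)=Y$ and give $c$ the rank of $Y$. Once that rank has been processed, $c$ carries a *link* $(Z,u)$, where $Z$ is a representative and $uY=Z$.

The first procedure follows the construction of an object through the table.

```
Trace(input: object Y ≠ R)
1  X_0, ..., X_l ← path(Y);  Z ← R;  h ← identity
2  for i = 1, ..., l
3      c ← the candidate (Z, h X_i)
4      if i = l then return (c, h)
5      (Z, u) ← link(c);  h ← u h
```

The main procedure applies it to random copies of the candidates.

```
RandLCM(input: number of rounds t ≥ 1)
 1  store R
 2  for j = rank(R)+1, ..., m
 3      start an edgeless graph on the candidates of rank j
 4      repeat t times
 5          draw g uniformly from G
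 6          for every candidate c of rank j
 7              (c', h) ← Trace(g obj(c))
 8              add an edge from c to c' with label h g
 9      for every connected component, ignoring edge directions
10          choose one candidate c* in it and store obj(c*)
11          link every candidate of the component to obj(c*)
```

In line 11 the group elements are obtained by multiplying labels and their inverses along a spanning tree.

**Lemma 5** *During stage $j$, for every object $Y$ of rank $j$, $\mathrm{Trace}(Y)$ returns a pair $(c,h)$ with $hY=\mathrm{obj}(c)$. The result depends only on $Y$ and on the earlier stages. All links are correct, every orbit receives a representative, and no object is stored twice.*

*Proof.* We use induction on $j$. All candidates of rank $j$ exist when stage $j$ begins, because they come from representatives of lower rank.

On entering line 3 of Trace we have $hX_{i-1}=Z$. Hence $hX_i\in\rho(Z)$, and the required candidate exists. If $i<\ell$, its rank is below $j$. It therefore has a correct link, and line 5 restores the invariant. This proves the claims about Trace.

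It follows that the label in line 8 maps $\mathrm{obj}(c)$ to $\mathrm{obj}(c')$, so the new links are correct. Every object of rank $j$ is equivalent to a candidate's object, and hence to a representative. Finally, two candidates with equal objects receive edges to the same candidate in the first round. They lie in one component, so no object is stored twice. ■

The next lemma is the main step.

**Lemma 6** *Fix the outcome of the stages before $j$. Let $O$ be an orbit of rank $j$, and suppose that $F$ candidates have their objects in $O$. The probability that these candidates are not connected after $t$ rounds is at most $(F-1)(3/4)^t$.*

*Proof.* Let $\mu(c)$ be the fraction of objects $Y\in O$ for which $\mathrm{Trace}(Y)$ returns $c$. By Lemma 5, $\mu$ is a probability distribution on the $F$ candidates, and it does not change during stage $j$. For each of these candidates $c$, the object $g\,\mathrm{obj}(c)$ is uniform on $O$. So the edge that leaves $c$ in a round has an endpoint distributed according to $\mu$.

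Suppose that there are $s$ components before a round. At least $s-1$ of them have $\mu$-measure at most $1/2$. Each of these sends an edge to another component with probability at least $1/2$. If $a$ is the number of components that send such an edge, then $\mathbb E[a]\ge(s-1)/2$. No independence between components is needed for this.

Merging $q\ge2$ components lowers the count by $q-1\ge q/2$. Hence the new count $s'$ is at most $s-a/2$, and
$$\mathbb E[s'-1]\le\tfrac34(s-1).$$
Iterate this over the $t$ rounds and apply Markov's inequality. ■

**Theorem 7** *Consider a refinement system with $|\mathcal F|\le2^b$. Let $\lambda\ge1$ and $t=\lceil3(b+\lambda+2\log m)\rceil$. RandLCM can be run so that it outputs at least one member of every orbit, with a delay of $O(tm^3)$ primitive and pointer operations. With probability at least $1-2^{-\lambda}$ it outputs exactly one member of every orbit.*

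*Proof.* Lemma 5 gives completeness, and shows that there are at most $m2^b$ candidates. Apply Lemma 6 to every orbit in each of the at most $m$ stages. Since $(3/4)^3<1/2$, the probability of any duplicate is at most
$$m^2\,2^b\,2^{-t/3}\le2^{-\lambda}.$$

A trace has at most $m$ steps, each searching among at most $m$ candidates. Charge all work on a candidate $(X,Y)$, including the handling of its $t$ outgoing edges, to $X$. Charge the loop overhead to $R$. Each representative is then charged at most $W=O(tm^3)$ operations, and only after it has been stored. So by the time the algorithm has performed $iW$ operations, it has stored at least $i$ representatives.

Place the representatives in a queue, output one every $W$ operations, and empty the queue at the end. The queue is never empty when an output is due. ■

**Remark 8** After a run without duplicates, the table provides a normal form. One call to Trace, followed by one link, maps any object other than $R$ to its representative and supplies the isomorphism. This takes $O(m^2)$ operations and no randomness.

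In the generality of Theorem 7, randomness cannot be avoided.

**Proposition 9** *Suppose that objects are opaque, so that an algorithm obtains them only from $R$ by primitive operations. For each $L\ge1$ there is a family of refinement systems, with $m=L+1$ and at most $L+3$ orbits, on which every deterministic algorithm listing each orbit once needs at least $\sqrt{2^L-1}$ operations in the worst case.*

*Proof.* Take the binary strings of length at most $L$, ranked by length and refined by appending a bit. An element of $G=\mathbb Z_2^L$ acts by adding its prefix of the appropriate length. A string $w$ of length $L$ has two refinements $a_w,b_w$ of rank $L+1$, with $ga_w=a_{w+g}$ and $gb_w=b_{w+g}$.

In the first system all these objects are distinct, and the paths to $a_w$ and $b_w$ pass through $w$. There are $L+3$ orbits. In the other systems, $b_w=a_{w+s}$ for a fixed $s\ne0$, and the path to each top object may use either of its parents. There are $L+2$ orbits.

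Suppose that an algorithm performs $q$ operations on the first system. It sees at most $q$ objects $a_v$ and at most $q$ objects $b_w$. If $q^2<2^L-1$, choose $s\ne0$ different from all the sums $v+w$. This identifies no two objects that were seen, so the paths can be chosen to agree with all answers given. The algorithm then behaves identically on two systems with different numbers of orbits. ■

## 4 Closed Sets: Certifying the Output

RandLCM may output a duplicate. For symmetric closure systems we now compute a number that shows when all copies have been found. Write $\mathrm{Aut}(X)=\{g\in G: gX=X\}$.

**Definition 10 (Flags and visit probabilities)** A *flag* of a closed set $Y$ is a pair $(X,e)$ with $X$ closed, $e\notin X$ and $\mathrm{cl}(X+e)=Y$.

For closed $X$ and $|X|\le s\le m$, order an $s$-element set $S\supseteq X$ uniformly at random. Let $p(X,s)$ be the probability that the longest prefix contained in $X$ has closure $X$.

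The value $p(X,s)$ depends only on $s$ and on the orbit of $X$. It is a positive multiple of $1/s!$, and $p(R,s)=p(X,|X|)=1$.

**Lemma 11** *For closed $Y\ne R$ and $|Y|\le s\le m$,*
$$p(Y,s)=\sum_{(X,e)\text{ flag of }Y}\frac{p(X,s)}{s-|X|}.$$

*Proof.* Order an $s$-element set $S\supseteq Y$ at random. The closures of its prefixes form an increasing chain starting at $R$. A closed set $X\subseteq S$ occurs in this chain exactly when the event defining $p(X,s)$ holds.

If $X\ne S$ occurs, the next distinct member of the chain is $\mathrm{cl}(X+e)$, where $e$ is the first element outside $X$. Conditional on $X$ occurring, $e$ is uniform on $S\setminus X$, because the event is invariant under permutations of that set. Finally, $Y$ occurs exactly when the chain enters it through one of its flags, and these events are disjoint. ■

Taking $S=Y$, a random order of $Y$ selects a flag $(X,e)$ with probability $p(X,|Y|)/(|Y|-|X|)$. We call this the *weight* of the flag. The weights are positive and sum to 1.

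The algorithm CertLCM again works in stages $j=|Y|$. With each representative $X$ it stores generators of $\mathrm{Aut}(X)$ and the numbers $p(X,s)$, beginning with $\mathrm{Aut}(R)=G$. The candidates of $X$ are now the flags $(X,e)$ with $\mathrm{cl}(X+e)$ frequent, taking one $e$ from each orbit of $\mathrm{Aut}(X)$. The stabilizer $\mathrm{Stab}(c)$ of a candidate is a point stabilizer in $\mathrm{Aut}(X)$, so it can be computed.

Suppose that the earlier stages are correct. Then every flag $f$ of a frequent closed set of size $j$ is equivalent under $G$ to exactly one candidate $c$. We can find $c$, and an element $h$ with $hf=c$, as in Trace. Follow a sequence of flags that starts at $R$ and ends with $f$. At each step, apply an automorphism of the current representative to move the added element to its chosen orbit representative. Call this procedure $\mathrm{Find}(f)$.

Stage $j$ partitions its candidates into *classes*. A class $K$ carries:

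- a closed set $Y_K$;
- for each $c\in K$, an element $\tau_c\in G$ such that $\tau_c c$ is a flag of $Y_K$;
- a group $A_K\le\mathrm{Aut}(Y_K)$ containing the stabilizers of all these flags.

Initially each $c=(X_c,e_c)$ is alone in its class, with $Y_K=\mathrm{cl}(X_c+e_c)$, $\tau_c=1$ and $A_K=\mathrm{Stab}(c)$. Define
$$M_K(s)=\sum_{c\in K}\frac{|A_K|}{|\mathrm{Stab}(c)|}\cdot\frac{p(X_c,s)}{s-|X_c|}.$$

```
CertLCM, stage j
1  while some class K has M_K(j) < 1
2      for every such class K
3          f ← the flag selected by a random order of Y_K
4          (c, h) ← Find(f);  u ← τ_c h
5          if c ∈ K then add u to the generators of A_K
6          else record an edge with label u from K to the class of c
7      merge classes along a spanning forest of the recorded edges
8  for every class K
9      store Y_K with the group A_K and the numbers M_K(s)
10     give each c ∈ K the link (Y_K, τ_c)
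```

If $c\in K'$, the element $u$ in line 4 maps $Y_K$ to $Y_{K'}$. To merge $K$ into $K'$ along such an element, replace $\tau_d$ by $u\tau_d$ for each $d\in K$, and use the group generated by $A_{K'}$ and $uA_Ku^{-1}$. In a tree of the forest, merge every class into the root along the product of the labels, inverted where necessary. These steps preserve the three properties of a class.

**Lemma 12** *We have $M_K(j)\le1$. Equality holds if and only if $A_K=\mathrm{Aut}(Y_K)$ and $K$ contains every candidate whose closure is equivalent to $Y_K$. In that case $M_K(s)=p(Y_K,s)$ for all $s\ge j$.*

*Proof.* Call a flag of $Y_K$ *known* if it lies in the $A_K$-orbit of some $\tau_c c$ with $c\in K$. These orbits are disjoint, since distinct candidates are inequivalent. Their sizes are $|A_K|/|\mathrm{Stab}(c)|$, since $A_K$ contains the stabilizers. So $M_K(j)$ is the total weight of the known flags. It equals 1 exactly when all flags are known, and Lemma 11 then gives the last claim.

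Suppose that all flags are known. A candidate whose closure is equivalent to $Y_K$ is equivalent to a flag of $Y_K$. It is therefore equivalent, and hence equal, to a member of $K$. Next, let $\alpha\in\mathrm{Aut}(Y_K)$ and $c\in K$. The flag $\alpha\tau_c c$ is known and is equivalent to $c$, so it equals $\beta\tau_c c$ for some $\beta\in A_K$. Then $\beta^{-1}\alpha$ stabilizes $\tau_c c$, and so $\alpha\in A_K$.

Conversely, suppose that $K$ has all the candidates and the full group. Every flag of $Y_K$ is the image of some $\tau_c c$ under an element of $G$. That element preserves $Y_K$, so it lies in $A_K$ and the flag is known. ■

**Theorem 13** *Given a symmetric closure system and $\lambda\ge1$, CertLCM halts with probability 1. It outputs exactly one member of each orbit of frequent closed sets, together with generators of its stabilizer. With probability at least $1-2^{-\lambda}$, all its delays are polynomial in $m$, $\lambda$ and the number of generators of $G$, counting a closure or frequency evaluation as one step.*

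*Proof.* By Lemma 12 and induction, every completed stage stores exactly one set per orbit, with the correct group and visit probabilities. It remains to bound the number of rounds of the while loop. Fix an orbit.

While its candidates form several classes, each class has mass below 1 and draws a flag. The candidate found has the same distribution for all these classes. This is because an element of $G$ carrying one set to another also carries its orders and their selected flags. The proof of Lemma 6 therefore applies. There are at most $m2^m$ candidates in the whole run. So, except with probability $2^{-\lambda-1}$, every orbit has a single class after $\lceil3(m+\log m+\lambda+1)\rceil$ rounds of its stage.

For a single class, Lemma 12 gives $M_K(j)=|A_K|/|\mathrm{Aut}(Y_K)|$. If this is below 1, it is at most $1/2$. The flag $f$ is then unknown with probability at least $1/2$. Since $uf=\tau_c c$, an unknown $f$ gives $u\notin A_K$, and $|A_K|$ at least doubles. This can happen at most $m\log m$ times.

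Let $v=\lceil8(m\log m+m+\lambda+1)\rceil$. By Hoeffding's inequality, $v$ further rounds fail to complete the group with probability at most $e^{-v/8}\le2^{-m-\lambda-1}$. There are at most $2^m$ orbits. Thus, with probability at least $1-2^{-\lambda}$, every stage takes $O(m\log m+\lambda)$ rounds. Letting $\lambda$ grow shows that the algorithm halts with probability 1.

A round takes polynomial time per candidate. Here we keep generating sets reduced, and all rational numbers have polynomial length. The charging and queue argument of Theorem 7 now gives the delay bound. If the queue is ever empty, the algorithm waits for the next representative. ■

**Corollary 14** *The following can be listed without error and, with probability at least $1-2^{-\lambda}$, with delay polynomial in the input size and $\lambda$:*

*(1) the $n$-element models, up to isomorphism, of any fixed finite universal Horn theory in a relational signature, with $n$ in unary; in particular, partial orders and finite topologies;*

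*(2) the faces of a polytope given by its vertex–facet incidences, up to a given group of combinatorial symmetries;*

*(3) the flats of a matroid given by a rank oracle, up to a given group of automorphisms.*

*Proof.* For (1), let $E$ be the set of ground atoms over $\{1,\dots,n\}$ and let $G=S_n$. Close under the clauses with relational heads. Call a set frequent if it satisfies the clauses whose head is an equality or false. This property passes to subsets. Finite topologies correspond to preorders.

For (2), close a set of vertices by intersecting the facets that contain it. For (3), use the matroid closure. ■

## 5 SI: Local Closures

Theorem 13 applies to $\mathrm{cl}_{RR}$ under both notions of subsumption, but evaluating that closure is NP-hard in general. We now relax the θ-subsumption semantics so that evaluation takes polynomial time.

The construction is the standard $k$-consistency test, and its relation to treewidth is well known (Dalmau, Kolaitis & Vardi, 2002). Local consistency has been used in place of subsumption by Kuželka, Szabóová and Železný (2013) and by Douar et al. (2015). What we need is that it gives a range-restricted closure operator.

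**Definition 15 (Local semantics)** Fix $k\ge r$. Let $\mathrm{covers}_k(C)$ be the largest family $H$ of substitutions into the objects of $\mathcal D$, each defined on at most $k$ variables of $C$, such that:

(a) each $\theta\in H$ satisfies every atom of $C$ whose variables lie in its domain;

(b) $H$ is closed under restriction;

(c) each $\theta\in H$ on fewer than $k$ variables extends within $H$ to any further variable of $C$.

The closure $\mathrm{cl}_k(C)$ consists of the atoms $q$ over the terms of $C$ that hold under every member of $\mathrm{covers}_k(C)$ with domain $\mathrm{vars}(q)$. The pattern is *$k$-frequent* if $\mathrm{covers}_k(C)$ is nonempty and each variable takes at least the threshold number of values in it.

The largest family exists because (a)–(c) are preserved by unions. It is computed by starting with all substitutions satisfying (a) and deleting those that violate (b) or (c). For fixed $k$ this takes polynomial time.

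**Lemma 16** *The operator $\mathrm{cl}_k$, the predicate $k$-frequent and the group of renamings form a symmetric closure system. An atom $q$ over the terms of $C$ lies in $\mathrm{cl}_k(C)$ if and only if $\mathrm{covers}_k(C+q)=\mathrm{covers}_k(C)$.*

*Proof.* Invariance under renaming is clear, and (a) gives extensivity.

Let $C\subseteq C'$. The members of $\mathrm{covers}_k(C')$ defined on variables of $C$ satisfy (a)–(c) for $C$, so they belong to $\mathrm{covers}_k(C)$. Hence $\mathrm{cl}_k$ is monotone, and subpatterns of $k$-frequent patterns are $k$-frequent.

Now let $C\subseteq C'\subseteq\mathrm{cl}_k(C)$. By (b), the family $\mathrm{covers}_k(C)$ also satisfies (a) for $C'$. The two patterns have the same variables, so their families are equal. This gives idempotence and one direction of the last claim. The other direction follows from (a). ■

**Lemma 17** *We have $\mathrm{cl}_k(C)\subseteq\mathrm{cl}_{RR}(C)$, and every frequent pattern is $k$-frequent. If $C$ has at most $k$ variables, or has treewidth less than $k-r$, then the two closures of $C$ agree, and so do the two frequency tests.*

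*Proof.* The restrictions of members of $\mathrm{covers}(C)$ to at most $k$ variables satisfy (a)–(c). This proves the first sentence.

For the second, let $U$ be a set of at most $r$ variables of $C$. There is a tree decomposition of $C$ whose bags have size at most $k$ and contain $U$. In the first case use a single bag. In the second, add $U$ to every bag of an optimal decomposition.

Take a member of $\mathrm{covers}_k(C)$ with domain $U$ and extend it to one bag. Then move outward through the tree, restricting to the intersection with the next bag and extending to that bag. The resulting substitutions agree on shared variables, and each atom lies in some bag. Their union therefore belongs to $\mathrm{covers}(C)$. So the two semantics allow the same substitutions on every such $U$, which proves both claims. ■

**Theorem 18** *Fix $k\ge r$. Given a database of arity at most $r$, a bound $n$, a threshold and $\lambda\ge1$, CertLCM lists the $k$-frequent $\mathrm{cl}_k$-closed patterns with at most $n$ variables, each exactly once up to renaming. With probability at least $1-2^{-\lambda}$ its delay is polynomial in $|\mathcal D|$, $n$ and $\lambda$. No oracle is used.*

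*Up to renaming, the output includes every pattern with at most $n$ variables that is frequent and closed under exact θ-subsumption. Among patterns with at most $k$ variables, or of treewidth less than $k-r$, it includes no others.*

*For connected patterns, RandLCM gives the same guarantees with one change: the delay bound always holds, and duplicates occur with probability at most $2^{-\lambda}$.*

*Proof.* Combine Lemma 16 with Theorem 13. For connected patterns, combine it with Lemma 4 and Theorem 7, taking $b=m$.

If $C$ is closed under the exact semantics, then $C\subseteq\mathrm{cl}_k(C)\subseteq\mathrm{cl}_{RR}(C)=C$. The remaining claims follow from Lemma 17. ■

## 6 Discussion

Listing closed patterns up to isomorphism does not require a fast isomorphism test. The table of smaller patterns, together with random relabeling, identifies all duplicates at polynomial cost per output. Table 1 compares the results with earlier work.

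| Method | Objects | Duplicates removed by | Delay | Stores output |
|---|---|---|---|---|
| Uno et al. (2004) | closed sets, no symmetry | prefix test | polynomial | no |
| Ramon & Nijssen (2009) | monotone graph classes | inspecting parents | polynomial | yes |
| Garriga et al. (2013) | closed SI patterns | normal forms | depends on the cost of normal forms | no |
| Using Babai (2019) | closed sets, any permutation group | canonical forms | quasipolynomial | yes |
| Theorem 13 | closed sets, any permutation group | random tracing | polynomial with high probability | yes |

Table 1: Enumeration guarantees, counting a closure or frequency evaluation as one step.

The local semantics answers the request of Garriga et al. for a tractable and coherent notion of coverage. Its cost is that it may report additional patterns of large treewidth. Our results do not cover graph mining in which closedness is defined by the set of graphs containing a pattern, since closures are not unique there.

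Two questions remain open. The first is whether the stored table can be avoided, as it is in LCM. The second is whether Theorem 13 has a deterministic version. Proposition 9 rules this out only for algorithms that treat the objects of a general refinement system as opaque.
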